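\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Duality for Baire measures]{A short proof of Monge-Kantorovich's duality for Baire measures in completely regular Hausdorff spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Bachir's theorem on Monge--Kantorovich duality, with existence of primal and dual solutions, for separable Baire probability measures. Dual solutions are obtained from the upper and lower limits of a maximizing sequence, with no compactness argument. The proof does not need the measures to be separable.
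\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

Let $\mu$ and $\nu$ be Baire probability measures on completely regular Hausdorff spaces $X$ and $Y$, and let $c:X\times Y\to\R\cup\{+\infty\}$ be bounded from below. For bounded Baire measurable functions $\phi$ on $X$ and $\psi$ on $Y$, we write
$$\phi\oplus\psi(x,y):=\phi(x)+\psi(y),\qquad J(\phi,\psi):=\int_X\phi\,d\mu+\int_Y\psi\,d\nu .$$
We study the Kantorovich dual problem
$${\bf (DP)}\qquad v_{\max}{\bf (DP)}:=\sup\left\{J(\phi,\psi):\ \phi\in C_b(X),\ \psi\in C_b(Y),\ \phi\oplus\psi\leq c\right\}$$
together with the primal problem
$${\bf (OP)}\qquad v_{\min}{\bf (OP)}:=\inf\left\{\int_{X\times Y}c\,d\gamma:\ \gamma\in\Gamma(\mu,\nu)\right\}.$$
Here $C_b$ stands for the bounded continuous real functions, and $\Gamma(\mu,\nu)$ for the finitely additive regular couplings of $\mu$ and $\nu$ (see Section~\ref{S1}).

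M.~Bachir \cite[Corollary 2]{Ba} proved that both problems have solutions and that their values agree, provided that $\mu$ and $\nu$ are separable and that $c$ is bounded and equicontinuous in each variable. For lower semicontinuous costs with $v_{\min}{\bf (OP)}<+\infty$, he proved the duality under the assumption that {\bf (DP)} has a solution \cite[Theorem 2]{Ba}. The duality for Radon measures had been treated by H.~G.~Kellerer \cite{Ke} and D.~A.~Edwards \cite{Ed}.

\vskip3mm
\paragraph{\bf The aim} We want to prove these results by more elementary means. There are two independent parts.

$1.$ The problem {\bf (DP)} has a solution for all Baire probability measures, when $c$ is bounded and equicontinuous in each variable (Theorem~\ref{thmDP}). The only tool is the bounded convergence theorem.

$2.$ The problem {\bf (OP)} has a solution and the duality holds for every cost bounded from below, whether or not {\bf (DP)} has a solution (Theorem~\ref{thmOP}). This takes one application of the Hahn--Banach theorem.

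Bachir's theorem is the conjunction of the two (Corollary~\ref{main}).

\vskip3mm
\paragraph{\bf The approach and its relation to earlier work} The difficulty lies in the existence of a dual solution. In \cite{Ba}, the Arzel\`a--Ascoli theorem provides a set of potentials which is compact for pointwise convergence. One must then pass to the limit in $J$ along nets. This is done by a theorem of R.~F.~Wheeler \cite[Proposition 4.1]{Wh}, and it is the reason for assuming separability. For measurable costs on abstract probability spaces, integrable dual solutions were obtained by D.~Ramachandran and L.~R\"uschendorf \cite[Proposition 3]{RR}, and their $c$-transforms give another route to continuous ones. The usual construction of such solutions combines weak compactness in $L^1$, Mazur's lemma, an almost everywhere convergent subsequence and a correction on null sets (see, for instance, the proof of \cite[Lemma 1]{Ri}).

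Our point is that nothing has to be extracted or averaged. If the admissible pairs $(\phi_k,\psi_k)$ are uniformly bounded and optimal to within $2^{-k}$, then
$$\left(\limsup_k\phi_k,\ \liminf_k\psi_k\right)$$
satisfies the constraint everywhere and reaches the optimal value. The reason is that the admissible pairs form a lattice on which the error $v_{\max}{\bf (DP)}-J$ is subadditive.

Both ingredients are known. The lattice goes back to the assignment game of L.~S.~Shapley and M.~Shubik \cite{SS}, and F.~L\'eger and M.~Sylvestre \cite[Lemma 3.2]{LS} use the corresponding submodular inequality to compare Kantorovich potentials. Taking the upper limit of a sequence with summable errors is a familiar way to prove the Hahn decomposition theorem; see also \cite[Lemma 6.5]{BIS} for submodular set functions. We have not found the two combined to solve {\bf (DP)}.

For the second part, \cite{Ba} applies the Lagrange multiplier rule of \cite{BB} at a dual solution. We return to the classical Hahn--Banach method, for which see \cite[Theorem 2.1.1]{RaRu} and \cite{Ed}. Our only change is to build the cost into the sublinear functional, so that unbounded or discontinuous costs need no approximation step.

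The gain is mainly in the proof. The removal of separability is a by-product of limited scope, since it is consistent with ZFC that all Borel probability measures on metric spaces, and hence all Baire probability measures, are separable (see \cite[Section 2]{Ri}).

\vskip3mm
Section~\ref{S1} fixes the definitions. Section~\ref{S2} solves {\bf (DP)}, and Section~\ref{S3} proves the duality and the main result. Section~\ref{S4}, which is not needed for that result, returns to Radon measures.

\section{Definitions and reminders}\label{S1}

\subsection{Measures and charges} Let $Z$ be a completely regular Hausdorff space. Its Baire $\sigma$-algebra is generated by the zero-sets of continuous real functions, and $\mathcal{P}_\sigma(Z)$ is the set of countably additive probability measures on it. Such a measure is called separable when each bounded continuous pseudometric on $Z$ admits a separable set of full measure. We shall not use this property.

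We write $\mathcal{M}^1(Z)$ for the finitely additive probabilities on the algebra generated by the zero-sets which are inner regular with respect to zero-sets. We handle them only through Alexandroff's representation theorem \cite[Theorem 7.9.1]{Bo}: \emph{the maps $f\mapsto\int_Zf\,d\gamma$ with $\gamma\in\mathcal{M}^1(Z)$ are exactly the positive linear functionals $L$ on $C_b(Z)$ with $L(1)=1$.}

As in \cite{Ba}, for $\gamma\in\mathcal{M}^1(Z)$ and $g:Z\to\R\cup\{+\infty\}$ bounded from below, the integral is understood as
\begin{equation}\label{lower}
\int_Zg\,d\gamma:=\sup\left\{\int_Zf\,d\gamma:\ f\in C_b(Z),\ f\leq g\right\}.
\end{equation}
For $g\in C_b(Z)$ this is the ordinary integral.

\subsection{The two problems} The admissible set of {\bf (OP)} is the set $\Gamma(\mu,\nu)$ of those $\gamma\in\mathcal{M}^1(X\times Y)$ for which
$$\int_{X\times Y}\phi\oplus\psi\,d\gamma=J(\phi,\psi),\qquad\forall(\phi,\psi)\in C_b(X)\times C_b(Y).$$
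The admissible set and the value of {\bf (DP)} are denoted by
$$F:=\{(\phi,\psi)\in C_b(X)\times C_b(Y):\ \phi\oplus\psi\leq c\},\qquad v:=v_{\max}{\bf (DP)}.$$
The set $F$ contains a pair of constants, so $v>-\infty$. Since $\mu$ and $\nu$ are probability measures, we always have
\begin{equation}\label{sup}
J(\phi,\psi)\leq\sup\phi+\sup\psi=\sup(\phi\oplus\psi).
\end{equation}

\section{Existence of dual solutions}\label{S2}

We begin with Bachir's condition on the cost. For a bounded function $c:X\times Y\to\R$, put
$$d_X(x,x'):=\sup_{y\in Y}|c(x,y)-c(x',y)|,\qquad d_Y(y,y'):=\sup_{x\in X}|c(x,y)-c(x,y')|.$$

\begin{definition}
The cost $c$ has the property $(H)$ when $d_X(x,x_0)\to0$ as $x\to x_0$ and $d_Y(y,y_0)\to0$ as $y\to y_0$, at all points $x_0\in X$ and $y_0\in Y$.
\end{definition}

Such a cost is continuous, because $|c(x,y)-c(x_0,y_0)|\leq d_X(x,x_0)+d_Y(y,y_0)$. For a bounded function $\phi$ on $X$, the usual transforms are
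$$\phi^c(y):=\inf_{x\in X}\{c(x,y)-\phi(x)\},\qquad \phi^{c\bar c}(x):=\inf_{y\in Y}\{c(x,y)-\phi^c(y)\}.$$
The next lemma is standard.

\begin{lemma}\label{transform}
Let $c$ be bounded with the property $(H)$, and let $\phi$ and $\psi$ be any bounded functions with $\phi\oplus\psi\leq c$. Then $(\phi^{c\bar c},\phi^c)\in F$, $\phi\leq\phi^{c\bar c}$ and $\psi\leq\phi^c$.
\end{lemma}

\begin{proof}
By definition, $\phi^c$ is the largest function $\zeta$ with $\phi\oplus\zeta\leq c$, and $\phi^{c\bar c}$ is the largest function $\xi$ with $\xi\oplus\phi^c\leq c$. This gives all the inequalities. Both transforms are bounded. They are continuous by $(H)$, since $|\phi^c(y)-\phi^c(y')|\leq d_Y(y,y')$ and $|\phi^{c\bar c}(x)-\phi^{c\bar c}(x')|\leq d_X(x,x')$.
\end{proof}

\begin{theorem}\label{thmDP}
Let $\mu\in\mathcal{P}_\sigma(X)$, $\nu\in\mathcal{P}_\sigma(Y)$, and let $c$ be bounded with the property $(H)$. Then there is $\xi_0\in C_b(X)$ such that $(\xi_0^{c\bar c},\xi_0^c)$ solves {\bf (DP)}.
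\end{theorem}

\begin{proof}
Put $M:=\|c\|_\infty$. By \eqref{sup}, $v$ is finite. Consider the error $D:=v-J$, which is non-negative on $F$.

\emph{Step 1: the error is subadditive.} Let $(\phi,\psi),(\phi',\psi')\in F$, and write $\vee$ and $\wedge$ for the pointwise maximum and minimum. The pairs $(\phi\vee\phi',\psi\wedge\psi')$ and $(\phi\wedge\phi',\psi\vee\psi')$ belong to $F$, because $(a\vee a')+(b\wedge b')\leq(a+b)\vee(a'+b')$ for real numbers. Their errors add up to $D(\phi,\psi)+D(\phi',\psi')$, because $(a\vee a')+(a\wedge a')=a+a'$. The second error is non-negative, so
\begin{equation}\label{subadd}
D(\phi\vee\phi',\psi\wedge\psi')\leq D(\phi,\psi)+D(\phi',\psi').
\end{equation}

\emph{Step 2: a bounded maximizing sequence.} Choose $(\phi_k,\psi_k)\in F$ with error at most $2^{-k}$. Moving a constant from $\phi_k$ to $\psi_k$, we arrange that $\sup\phi_k=0$. Then $|\phi_k^c|\leq M$ and $|\phi_k^{c\bar c}|\leq2M$. By Lemma~\ref{transform}, we may replace $(\phi_k,\psi_k)$ by $(\phi_k^{c\bar c},\phi_k^c)$, which makes the sequence uniformly bounded.

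\emph{Step 3: the limit.} By Step 1 and induction, for $m\geq n$ the pair
$$\left(\max_{n\leq k\leq m}\phi_k,\ \min_{n\leq k\leq m}\psi_k\right)$$
belongs to $F$ and has error at most $\sum_{k\geq n}2^{-k}=2^{1-n}$. Let $m\to\infty$ and then $n\to\infty$. The pointwise limit is the pair of bounded Baire measurable functions
$$\phi:=\limsup_k\phi_k,\qquad\psi:=\liminf_k\psi_k .$$
It satisfies $\phi\oplus\psi\leq c$, and bounded convergence, applied to each of the two limits, gives $J(\phi,\psi)=v$. By Lemma~\ref{transform}, the pair $(\phi^{c\bar c},\phi^c)$ lies in $F$ and dominates $(\phi,\psi)$, so it solves {\bf (DP)}. Applying the lemma to this solution gives the stated form, with $\xi_0:=\phi^{c\bar c}\in C_b(X)$.
\end{proof}

Countable additivity was used only in Step 3. Unlike separability, it cannot be dropped, even for one of the two measures.

\begin{example}
Let $X=Y=\{1,2,\dots\}$ be discrete, with $c(x,y)=1$ for $x\neq y$ and $c(x,x)=0$. Let $\mu(\{k\})=2^{-k}$, and let $\int\psi\,d\nu$ be the limit of $\psi$ along a free ultrafilter. Taking $\phi=-\psi$ equal to the indicator of $\{1,\dots,N\}$, with $N\to\infty$, shows that $v\geq1$. Now let $(\phi,\psi)\in F$ and $b:=\int\psi\,d\nu$. Then $\phi+b\leq1$ everywhere, so $J(\phi,\psi)\geq1$ would force $\phi\equiv1-b$. The constraint on the diagonal would then give $\psi\leq b-1$, contrary to the definition of $b$. Thus {\bf (DP)} has no solution.
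\end{example}

\begin{remark}
We have bypassed \cite[Theorem 1]{Ba}. There, $J$ is replaced by a function $R$ which is nondecreasing in $\phi\oplus\psi$ and is assumed to be upper semicontinuous, for pointwise convergence, on products of uniformly bounded equicontinuous sets. In our notation, Bachir's argument for that statement is as follows. The pairs in $F$ which are bounded by $2M$ and $1$-Lipschitz for $d_X$ and $d_Y$ form a closed subset $K$ of a product of compact intervals, so $R$ has a maximum on $K$. As in Step 2, for each $(\phi,\psi)\in F$ there is $(\xi,\zeta)\in K$ with $\phi\oplus\psi\leq\xi\oplus\zeta$. Hence this is also the maximum on $F$, and Lemma~\ref{transform} gives a maximizer of the form $(\xi_0^{c\bar c},\xi_0^c)$. Wheeler's theorem is needed to check the semicontinuity hypothesis for $R=J$, and this is the step that Theorem~\ref{thmDP} avoids.
\end{remark}

\section{The duality of {\bf (DP)} and {\bf (OP)}}\label{S3}

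The following theorem uses nothing from Section~\ref{S2}.

\begin{theorem}\label{thmOP}
Let $\mu\in\mathcal{P}_\sigma(X)$, $\nu\in\mathcal{P}_\sigma(Y)$, and let $c:X\times Y\to\R\cup\{+\infty\}$ be bounded from below. Then {\bf (OP)} has a solution and $v_{\min}{\bf (OP)}=v_{\max}{\bf (DP)}$.
\end{theorem}

\begin{proof}
For $\gamma\in\Gamma(\mu,\nu)$ and $(\phi,\psi)\in F$ we have $J(\phi,\psi)=\int\phi\oplus\psi\,d\gamma\leq\int c\,d\gamma$. It is therefore enough to find $\gamma^*\in\Gamma(\mu,\nu)$ with $\int c\,d\gamma^*\leq v$.

Suppose that $v<+\infty$. For $f\in C_b(X\times Y)$, set
$$p(f):=\inf\left\{J(\phi,\psi)+tv:\ \phi\in C_b(X),\ \psi\in C_b(Y),\ t\geq0,\ f\leq\phi\oplus\psi+tc\right\},$$
with the convention $0\cdot\infty=0$. We claim that
$$\inf f\leq p(f)\leq\sup f.$$
The triple $(\phi,\psi,t)=(\sup f,0,0)$ gives the upper bound. For the lower bound, note that $f\leq\phi\oplus\psi+tc$ implies $(\inf f-\phi)\oplus(-\psi)\leq tc$. It follows that $\inf f-J(\phi,\psi)\leq tv$: if $t>0$, divide by $t$ and use the definition of $v$, and if $t=0$, use \eqref{sup}.

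Thus $p$ is finite. It is sublinear, since the constraints can be added and multiplied by positive scalars. By the Hahn--Banach theorem, there is a linear functional $L\leq p$ on $C_b(X\times Y)$. The triples $(\sup f,0,0)$, $(\phi,\psi,0)$ and $(0,0,1)$ give respectively
$$L(f)\leq\sup f,\qquad L(\phi\oplus\psi)\leq J(\phi,\psi),\qquad L(f)\leq v\ \text{ whenever }f\leq c.$$
Changing signs in the first inequality gives $L(f)\geq\inf f$. So $L$ is positive with $L(1)=1$, that is, $L$ is integration against some $\gamma^*\in\mathcal{M}^1(X\times Y)$. Changing signs in the second shows that it is an equality, so $\gamma^*\in\Gamma(\mu,\nu)$. By \eqref{lower}, the third says that $\int c\,d\gamma^*\leq v$.

If $v=+\infty$, any element of $\Gamma(\mu,\nu)$ will do, and the case $c=0$ shows that there is one.
\end{proof}

\begin{remark}
Theorem~\ref{thmOP} contains \cite[Theorem 2]{Ba}. For lower semicontinuous $c$ bounded from below with $v_{\min}{\bf (OP)}<+\infty$, that result states the equivalence of the following assertions:

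$(i)$ {\bf (DP)} is solvable;

$(ii)$ $J(\phi^*,\psi^*)=\int c\,d\gamma^*$ for some $(\phi^*,\psi^*)\in F$ and $\gamma^*\in\Gamma(\mu,\nu)$;

$(iii)$ both problems are solvable and their values agree.

\noindent Theorem~\ref{thmOP} gives $(i)\Rightarrow(iii)$, and $(iii)\Rightarrow(ii)$ is immediate. The first line of the proof above shows that any $(\phi^*,\psi^*)$ and $\gamma^*$ as in $(ii)$ are optimal, whence $(ii)\Rightarrow(i)$.
\end{remark}

We arrive at the main result. For separable $\mu$ and $\nu$, it is \cite[Corollary 2]{Ba}.

\begin{corollary}\label{main}
Let $\mu$ and $\nu$ be any Baire probability measures on completely regular Hausdorff spaces $X$ and $Y$, and let $c:X\times Y\to\R$ be bounded with the property $(H)$. Then there are $\gamma^*\in\Gamma(\mu,\nu)$ and $\xi_0\in C_b(X)$ such that the pair $(\phi^*,\psi^*):=(\xi_0^{c\bar c},\xi_0^c)$ belongs to $C_b(X)\times C_b(Y)$, satisfies $\phi^*\oplus\psi^*\leq c$, and
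$$\int_X\phi^*\,d\mu+\int_Y\psi^*\,d\nu=v_{\max}{\bf (DP)}=v_{\min}{\bf (OP)}=\int_{X\times Y}c\,d\gamma^*.$$
\end{corollary}

\begin{proof}
Take $\xi_0$ from Theorem~\ref{thmDP} and $\gamma^*$ from Theorem~\ref{thmOP}.
\end{proof}

\section{The classical duality for Radon measures}\label{S4}

For Radon probability measures $\mu$ and $\nu$, the Kantorovich problem {\bf (KP)} consists in minimizing $\int c\,d\pi$ over the set $\Pi(\mu,\nu)$ of Radon probability measures on $X\times Y$ with marginals $\mu$ and $\nu$. Its duality with {\bf (DP)} is known \cite{Ke,Ed}. We recover it by the usual tightness argument, using three standard facts about a completely regular Hausdorff space $Z$.

$(a)$ A positive linear functional $L$ on $C_b(Z)$ with $L(1)=1$ is given by a Radon probability measure if, for each $\varepsilon>0$, there is a compact set $K$ such that $|L(f)|\leq\varepsilon\|f\|_\infty$ for all $f$ vanishing on $K$ \cite[Theorem 7.10.6]{Bo}.

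$(b)$ A Radon measure is determined by its integrals on $C_b(Z)$ (same reference).

$(c)$ Formula \eqref{lower} holds for the ordinary integral of a lower semicontinuous function bounded from below against a Radon probability measure. This is a consequence of $\tau$-additivity \cite[Section 7.2]{Bo}.

\begin{corollary}
Let $\mu$ and $\nu$ be Radon probability measures on completely regular Hausdorff spaces $X$ and $Y$, and let $c$ be lower semicontinuous and bounded from below. Then {\bf (KP)} has a solution, and its value is $v_{\max}{\bf (DP)}$. If $c$ is bounded with the property $(H)$, then {\bf (DP)} has a solution as well.
\end{corollary}

\begin{proof}
Let $\gamma^*$ be given by Theorem~\ref{thmOP}. Fix $\varepsilon>0$ and compact sets $K\subseteq X$, $K'\subseteq Y$ whose complements have measure at most $\varepsilon$. Let $f\in C_b(X\times Y)$ vanish on $K\times K'$, with $\|f\|_\infty\leq1$. By compactness, there are open sets $U\supseteq K$ and $V\supseteq K'$ with $|f|<\varepsilon$ on $U\times V$. By complete regularity, there is a continuous $\phi:X\to[0,1]$ equal to $0$ on $K$ and to $1$ outside $U$. Choose $\psi$ in the same way for $K'$ and $V$. Then $|f|\leq\varepsilon+\phi\oplus\psi$, and so
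$$\left|\int f\,d\gamma^*\right|\leq\varepsilon+J(\phi,\psi)\leq3\varepsilon.$$
By $(a)$, some Radon probability measure $\pi^*$ has the same integrals as $\gamma^*$ on $C_b(X\times Y)$. Its marginals are Radon, so $\pi^*\in\Pi(\mu,\nu)$ by $(b)$. By $(c)$, $\int c\,d\pi^*=\int c\,d\gamma^*=v$. Integrating $\phi\oplus\psi\leq c$ for $(\phi,\psi)\in F$ shows that no element of $\Pi(\mu,\nu)$ costs less. The last assertion is Theorem~\ref{thmDP}.
\end{proof}

\end{document}
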